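# Spectral Compressed Sensing from a Few Whole Rows via Symmetric Hankel Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for two-dimensional Hankel matrix completion assume that scattered entries are observed. Instruments usually acquire whole rows instead, such as the subcarriers of an OFDM radar. We show that the number of rows needed is governed by the largest number $\nu$ of targets in one Doppler cell, whatever the total number of targets. Consider $N_1\times N_2$ signals made of undamped off-grid targets whose delay–Doppler clusters have bounded size. With high probability, one set of $O(\nu\log^2(2\nu)\log N_1)$ random rows lets Hankel nuclear norm minimization recover all such signals exactly and stably, for every odd $N_2$. Any uniformly stable method needs order $\nu\log(N_1/\nu)$ rows when $\nu\ll N_1$, and the cluster assumption cannot simply be dropped. The proof uses a complex symmetric factorization into windowed sinusoids, which reduces the problem to one-dimensional compressed sensing on a grid. For noiseless data and polylogarithmically more rows, continuation through second-order critical points of a symmetric factorized loss also succeeds. The factor width is then of the order of the number of targets times a weight whose mean is $O(\log N_1)$.

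## I. Introduction

This paper concerns the recovery of a two-dimensional spectrally sparse signal

$$X(a,b)=\sum_{k=1}^r d_k\,e(a\phi_k+b\psi_k),\qquad (a,b)\in[N_1]\times[N_2],\tag{1}$$

where $e(x)=e^{2\pi \mathrm{i}x}$ and $[n]=\{0,\dots,n-1\}$. We use radar terminology. The distinct points $f_k=(\phi_k,\psi_k)\in(\mathbb R/\mathbb Z)^2$ are *targets*, with delay $\phi_k$ and Doppler $\psi_k$, and $X$ is a *scene*. The complex amplitudes $d_k$ are arbitrary.

Only $m$ rows of $X$ are observed, each in full. In OFDM radar a row is a subcarrier. Cartesian magnetic resonance imaging and multidimensional NMR share this constraint, since their cost is paid per line.

### A. Motivation and Contributions

Li, Cui and Zhang [1] lift a signal to a square Hankel matrix and fit it with a complex symmetric product $ZZ^T$. Their method is called SHGD. Their last experiment estimates delays and Dopplers from nonuniform subcarriers, that is, from whole rows. Their theorem covers independently sampled entries and does not apply to this experiment.

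The $m$ rows contain $mN_2$ numbers but involve only $m$ random choices. Can they determine about $mN_2$ off-grid targets, or only about $m$? Our contributions are threefold.

**1)** For scenes with bounded clusters, $O(\nu\log^2(2\nu)\log N_1)$ random rows suffice, and one pattern serves all such scenes. For evenly spread Dopplers, the number of targets can reach order $mN_2/\log^3N_1$. Lower bounds show that this row count is nearly optimal and that some restriction on clusters is necessary.

**2)** The guarantee comes from a deterministic principle. A row set with a strong null space property for *on-grid, one-dimensional* Fourier sensing also works for *off-grid, two-dimensional* Hankel completion, under a coherence condition that does not involve the rank. A converse holds on a grid of half the size, with a weaker constant.

**3)** We transfer the noiseless guarantee to the SHGD loss with a ridge term and a wider factor, at a polylogarithmic cost in rows. No spectral initialization, projection or sample splitting is used, and the row count does not depend on the condition number.

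### B. Related work

EMaC [2] completes incoherent multilevel Hankel matrices from $O(r\log^4N)$ random entries. PGD [3] and SHGD [1] have sample bounds quadratic in $r$. Recent work [4] obtains nearly rank-optimal bounds from a lifted restricted isometry property. Example 1 shows that no restricted isometry on all rank-$r$ Hankel matrices is available when $m<r$ rows are observed.

Multiple-measurement-vector methods [5], [6] and multichannel Hankel completion [7] can treat rows as samples. They ignore the structure within a row, so they need at least as many rows as distinct delays. Boyer, Bigot and Weiss [8] showed that on a grid, line sampling is governed by the sparsity of each frequency line. Theirs is the closest earlier result. The model in [9] has one on-grid direction and samples entries. We know of no earlier exact recovery guarantee from randomly chosen whole rows when both frequencies are off the grid and the distinct delays outnumber both the observed rows and the columns.

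Lemma 2 is a finite, two-level form of the trace class theorem of Peller [10] and Coifman and Rochberg [11]; see [12] for truncated operators. We prove the version we need, and our contribution is its use for sampling. Null space arguments and volumetric lower bounds are standard [15], [16]. The product construction for clusters follows an idea in [17]. Gradient bounds at second-order critical points appear in [18], and continuation in the penalty parameter in [19].

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_{2,\infty}$ for the largest row norm. Distances between frequencies are taken modulo one. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

## II. Problem Formulation

As in [1], the side lengths are odd: $N_t=2n_t-1$ for $t=1,2$. Put $N=N_1N_2$ and $\Gamma=[n_1]\times[n_2]$. The lifted matrix

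$$(\mathcal HX)_{i,i'}=X(i+i'),\qquad i,i'\in\Gamma,$$

is complex symmetric, and for (1) its rank is at most $r$. The entry $X(a,b)$ occurs in it $w(a,b)=w_1(a)w_2(b)$ times, where $w_t(a)=\min(a+1,N_t-a)$. The map $\mathcal H^\dagger M=(\mathcal H^*M)/w$ averages over these positions.

Let $\Omega$ be a list of $m$ row indices, with repetitions allowed, and define

$$\|Y\|_\Omega^2=\frac{N_1}{m}\sum_{a\in\Omega}\sum_{b\in[N_2]}w(a,b)|Y(a,b)|^2 .$$

For uniformly random rows its mean is $\|\mathcal HY\|_F^2$. Given data $\tilde X$ with $\|\tilde X-X\|_\Omega\le\eta$, the EMaC program is

$$\hat X\in\arg\min_{X'}\|\mathcal HX'\|_*\quad\text{subject to}\quad\|X'-\tilde X\|_\Omega\le\eta .\tag{2}$$

For noiseless data and $Z\in\mathbb C^{n_1n_2\times R}$ we also consider

$$f_\lambda(Z)=\tfrac12\|\mathcal H^\dagger(ZZ^T)-X\|_\Omega^2+\tfrac12\|(\mathcal I-\mathcal H\mathcal H^\dagger)(ZZ^T)\|_F^2+\lambda\|Z\|_F^2 .\tag{3}$$

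The first two terms are twice the SHGD loss.

## III. Definitions and Algorithms

### A. Definitions

**Definition 1.** Let the columns of $U$ be an orthonormal basis of the column space of $\mathcal HX$. For $i\in[n_1]$, let $U_i$ be the block of rows indexed by $\{i\}\times[n_2]$. Set

$$s(X)=N_1\max_i\|U_i\|^2,\qquad \bar r(X)=N\|U\|_{2,\infty}^2 .$$

We call $s(X)$ the *row coherence*.

Up to a constant, $\bar r$ is the usual product of incoherence and rank, and $\operatorname{rank}\mathcal HX\le\bar r\le sN_2$. Since $s$ uses the spectral norm of a block, it can be smaller than the rank by a factor of order $N_2$.

**Definition 2.** The *congestion* $\nu$ of a scene is the largest number of targets whose Dopplers lie in a closed arc of length $1/n_2$. The scene is *$q$-regular* if each target has at most $q-1$ others that are closer than $16q/n_1$ in delay and also closer than $16q/n_2$ in Doppler.

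For $q\ge2$, regularity imposes no minimum separation.

**Definition 3.** Let $F_\Omega=(e(aj/N_1))_{a\in\Omega,\,j\in[N_1]}$. We call $\Omega$ *$k$-admissible* if

$$\|x\|_2\le k^{-1/2}\|x\|_1+2m^{-1/2}\|F_\Omega x\|_2\quad\text{for all }x\in\mathbb C^{N_1}.\tag{4}$$

This is a standard condition of on-grid compressed sensing. It does not involve $N_2$.

### B. Algorithms

Besides (2), we analyze the following continuation scheme. Here $\mathcal P_\Omega$ multiplies each row by its multiplicity in $\Omega$. A second-order critical point has zero gradient and positive semidefinite Hessian in the real and imaginary parts of $Z$.

**Algorithm 1.**

1. Set $Z^0=0$ and choose a positive $\lambda_0\ge (N_1/m)\|\mathcal H\mathcal P_\Omega X\|$.
2. For $t=1,2,\dots$, put $\lambda_t=2^{-t}\lambda_0$. Let $Z^t$ be any second-order critical point of $f_{\lambda_t}$ with $f_{\lambda_t}(Z^t)\le f_{\lambda_t}(Z^{t-1})$.

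Such a point exists because $f_\lambda$ is coercive. As for SHGD, a gradient costs $O(RN\log N+NR^2)$ operations by fast convolution.

## IV. Theoretical Results and Analysis

### A. Theoretical challenges

With on-grid Dopplers, a Fourier transform along each row splits the problem into independent one-dimensional problems. Off the grid, every target leaks into every Doppler bin. Tapering reduces this leakage but does not remove it. Arguments based on rank alone also fail.

**Example 1.** For $x\in\mathbb C^{n_1}$ let $X_x(a,b)=\sum_jx_je(aj/n_1)$. Its steering vectors on $\Gamma$ are orthogonal, so

$$\|\mathcal HX_x\|_*=n_1n_2\|x\|_1,\qquad s(X_x)\le2\,|\operatorname{supp}x| .\tag{5}$$

Its observed rows are determined by $F'_\Omega x$, where $F'_\Omega=(e(aj/n_1))_{a\in\Omega,\,j\in[n_1]}$. If $m<n_1$, then $F'_\Omega$ has a nonzero null vector with at most $m+1$ nonzero entries. Hence some Hankel matrix of rank at most $m+1$ is invisible.

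We must therefore recover matrices whose rank is far above that of some matrices in the null space.

### B. Main results

**Theorem 1.** Let $s\ge1$ and let $\Omega$ be $Cs$-admissible. For every odd $N_2$, all signals $X,X_0$ with $s(X_0)\le s$, and all data with $\|\tilde X-X\|_\Omega\le\eta$, every solution of (2) satisfies

$$\|\mathcal H(\hat X-X)\|_*\le4\|\mathcal H(X-X_0)\|_*+C\sqrt{\bar r(X_0)}\;\eta .\tag{6}$$

In particular, when $\eta=0$, every signal of row coherence at most $s$ is recovered exactly. If $\Omega$ consists of

$$m\ge Cs\log^2(2s)\log(2N_1)$$

independent uniform indices, the hypothesis holds with probability at least $1-2e^{-cm/s}$.

**Theorem 2.** Let $X$ be a scene with $r$ targets and congestion $\nu$.

1. Let $E$ be the matrix of its unit-norm steering vectors on $\Gamma$. If $E^HE\succeq I/\mu_1$, as assumed in [2], then $s(X)\le8\mu_1\nu$ and $\bar r(X)\le4\mu_1r$.
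2. If the scene is $q$-regular, then $s(X)\le C^q\nu$ and $\bar r(X)\le C^qr$.

**Corollary 1.** Fix $q$ and $\nu$, and draw $m\ge C_q\,\nu\log^2(2\nu)\log(2N_1)$ independent uniform rows. With probability at least $1-2e^{-c_qm/\nu}$, program (2) recovers every $q$-regular scene of congestion at most $\nu$ from noiseless data, for every odd $N_2$. On the same event, (6) holds with any such scene as $X_0$. The constants depend only on $q$.

**Remark 1.** Suppose that $r\le N^{1-\delta}$ targets are independent and uniform, and take $q=\lceil2/\delta\rceil$. A union bound shows that $q$-regularity fails with probability at most $r(1024q^2r/(n_1n_2))^q\le C_\delta/N$. Chernoff's bound gives $\nu\le C(r/N_2+\log N)$ with probability at least $1-1/N$. So

$$m\ge C_\delta\,(r/N_2+\log N)\log^3N$$

rows suffice with high probability, although all $r$ delays are distinct.

**Theorem 3.** Let $s\ge1$ be an integer and $\eta=0$.

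1. Suppose that $\|x_S\|_1\le2^{-24}\|x\|_1$ whenever $F_\Omega x=0$ and $|S|\le s$. Then (2) recovers every signal of row coherence at most $s$, for every odd $N_2$.
2. Suppose that, for some $N_2$, every signal of row coherence at most $2s$ is the unique solution of (2) for its data. Then $\|x_S\|_1<\frac12\|x\|_1$ whenever $x\ne0$, $F'_\Omega x=0$ and $|S|\le s$.

Call a decoder *$K$-stable* for a class $\mathcal S$ if, for every $X$, its output from the noiseless rows satisfies

$$\|\mathcal H(\hat X-X)\|_*\le K\inf_{X_0\in\mathcal S}\|\mathcal H(X-X_0)\|_* .$$

Corollary 1 provides a $4$-stable decoder.

**Theorem 4.** Let $K\ge1$. The following bounds hold for every row set and every decoder.

1. If $1\le\nu\le n_1/128$, then $K$-stability for the $1$-regular scenes of congestion at most $\nu$ requires
$$m\ge \frac{c\,\nu\log(n_1/\nu)}{\log(2K+3)} .$$
2. If $\nu\ge9$, then $K$-stability for all scenes of congestion at most $\nu$ requires
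$$m+1\ge\min\Big\{n_1,\ \frac{c\,\nu\sqrt{N_2}}{\log(2KN)}\Big\}.$$

**Remark 2.** For fixed $q$, large $N_1$ and $\nu\le\sqrt{N_1}$, Corollary 1 is optimal up to the factor $\log^2(2\nu)$. That factor comes entirely from the on-grid estimate in Lemma 4.

**Theorem 5.** Let the data be noiseless, with $s(X)\le s$ and $s\ge1$. Suppose that $\Omega$ is $k$-admissible with $k\ge Cs\log^2(2N_1)\log^2(2N_2)$, and that

$$R\ge CL_\Omega\,\bar r(X),\qquad L_\Omega=1+\frac{N_1}m\sum_{a\in\Omega}\frac1{w_1(a)} .$$

Then every run of Algorithm 1 satisfies

$$\|Z^t(Z^t)^T-\mathcal HX\|_*\le C\,\bar r(X)\,\lambda_0\,2^{-t}.$$

**Remark 3.** For uniform rows, $\mathbb EL_\Omega\le3+2\log n_1$. Theorem 5 counts continuation stages. It does not bound the work within a stage, and it does not cover width exactly $r$.

### C. Analytical framework

We factor a Hankel matrix symmetrically into windowed on-grid sinusoids. The Takagi factorization has the least total weight, but depends nonlinearly on the signal. Our factorization costs a constant factor more, and its weights are linear in the signal and record which rows vanish.

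**Lemma 1 (Windows).** For every $n\ge1$ there are $O(\log 2n)$ numbers $\beta_\ell>0$ and intervals $I_\ell,I'_\ell,J_\ell\subseteq[n]$ such that $\chi_\ell=\beta_\ell\,1_{I_\ell}*1_{I'_\ell}$ has the following properties.

1. $\sum_\ell\chi_\ell=1$ on $[2n-1]$.
2. If $i,i'\in[n]$ and $\chi_\ell(i+i')\ne0$, then $i,i'\in J_\ell$.
3. $\beta_\ell|J_\ell|\le4$ and $\sum_\ell|J_\ell|\le10n$.
4. Each point lies in at most $8$ of the $I_\ell$ and at most $8$ of the $I'_\ell$.
5. $\min(a+1,2n-1-a)\ge|J_\ell|/4$ on the support of $\chi_\ell$.

*Proof.* See Appendix B.

In two dimensions we take products of these windows, indexed by $\ell=(\ell_1,\ell_2)$. Properties 1 and 2 persist, and the constants $4$, $10n$, $8$ become $16$, $100n_1n_2$, $64$. For $j\in[N_1]\times[N_2]$ let $e_j(a,b)=e(j_1a/N_1+j_2b/N_2)$. Define the unit vectors

$$g_{\ell,j}=|J_\ell|^{-1/2}1_{J_\ell}e_j\in\mathbb C^\Gamma .$$

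**Lemma 2 (Symmetric factorization).** For any signal $Y$, define $x_{\ell,j}$ by $|J_\ell|\chi_\ell Y=\sum_jx_{\ell,j}e_j$. Write $\mathbf x_{\ell,j_2}=(x_{\ell,(j_1,j_2)})_{j_1\in[N_1]}$. Then

$$\mathcal HY=\sum_{\ell,j}x_{\ell,j}\,g_{\ell,j}g_{\ell,j}^T,\qquad\sum_{\ell,j}|x_{\ell,j}|\le1024\,\|\mathcal HY\|_*,\tag{7}$$

and

$$\sum_{j_2}\|F_\Omega\mathbf x_{\ell,j_2}\|_2^2=\frac{|J_\ell|^2}{N_2}\sum_{a\in\Omega}\sum_b\chi_\ell(a,b)^2|Y(a,b)|^2 .\tag{8}$$

*Proof.* See Appendix B.

**Lemma 3 (Null space inequality).** Let $\Omega$ be $k$-admissible, and let $P=UU^H$ project onto the column space of $\mathcal HX_0$. Every signal $Y$ satisfies

$$\|P\,\mathcal HY\|_*\le1024\sqrt{s(X_0)/k}\;\|\mathcal HY\|_*+80\sqrt{\bar r(X_0)}\;\|Y\|_\Omega .$$

*Proof.* Put $\pi_{\ell,j}=\|Pg_{\ell,j}\|_2^2\in[0,1]$. Fix $\ell$ and $j_2$, and let $v\in\mathbb C^{n_2}$ be the second tensor factor of $g_{\ell,j}$, normalized to unit length. Orthogonality of characters gives

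$$\sum_{j_1}\pi_{\ell,j}=\frac{N_1}{|J_{\ell_1}|}\sum_{i\in J_{\ell_1}}\|U_i^Hv\|_2^2\le s(X_0).\tag{9}$$

Summing over both indices gives, in the same way, $\sum_j\pi_{\ell,j}\le N\|U\|_{2,\infty}^2=\bar r(X_0)$.

By (7) and Cauchy–Schwarz,

$$\|P\mathcal HY\|_*\le\sum_{\ell,j}|x_{\ell,j}|\sqrt{\pi_{\ell,j}}\le\sum_{\ell,j_2}\Big(\sum_{j_1}\pi_{\ell,j}\Big)^{1/2}\|\mathbf x_{\ell,j_2}\|_2 .\tag{10}$$

Apply (4) to each $\mathbf x_{\ell,j_2}$. By (7) and (9), the $\ell_1$ terms contribute at most $1024\sqrt{s(X_0)/k}\,\|\mathcal HY\|_*$.

For the remaining terms, use Cauchy–Schwarz in $j_2$, then (8), then Cauchy–Schwarz in $\ell$. They contribute at most

$$2\sqrt{\frac{\bar r(X_0)}{mN_2}}\Big(\sum_\ell|J_\ell|\Big)^{1/2}\Big(\sum_{a\in\Omega}\sum_b\sum_\ell|J_\ell|\chi_\ell^2|Y|^2\Big)^{1/2}.$$

Since $\chi_\ell\le\beta_\ell w$, we have $\sum_\ell|J_\ell|\chi_\ell^2\le16w\sum_\ell\chi_\ell=16w$. Also $\sum_\ell|J_\ell|\le100N$. The last display is therefore at most $80\sqrt{\bar r(X_0)}\|Y\|_\Omega$. ∎

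### D. Proof of Theorem 1

Put $Y=\hat X-X$ and $\delta=\|\mathcal H(X-X_0)\|_*$. Then $\|Y\|_\Omega\le2\eta$. Optimality of $\hat X$ and Lemma 5 give

$$\|\mathcal HX_0\|_*+\delta\ge\|\mathcal H\hat X\|_*\ge\|\mathcal HX_0\|_*+\|\mathcal HY\|_*-3\|P\mathcal HY\|_*-\delta .$$

Take $k=6144^2s$ in Lemma 3. This yields $\frac12\|\mathcal HY\|_*\le2\delta+480\sqrt{\bar r(X_0)}\,\eta$, which is (6). The statement on random rows follows from Lemma 4. ∎

Corollary 1 follows from Theorems 1 and 2. Theorems 2 to 5 are proved in Appendices C to E.

## V. Conclusions

For scenes with bounded clusters, whole-row sampling costs essentially as much as sensing the most crowded Doppler cell on a grid. When Dopplers are evenly spread, whole rows are thus as informative as scattered entries, up to logarithms. Our constants are large, and we make no claim about phase transitions at practical sizes. It remains open whether gradient descent at width exactly $r$ attains the same row count.

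## Appendix A. Supporting Lemmas

**Lemma 4** ([13, Theorem 1.1], building on [14]). Let $k\ge1$, and let $\Omega$ consist of $m\ge Ck\log^2(2k)\log(2N_1)$ independent uniform indices. With probability at least $1-2e^{-cm/k}$, every $x$ with $\|x\|_2=1$ and $\|x\|_1\le\sqrt k$ satisfies $m^{-1}\|F_\Omega x\|_2^2\ge1/4$.

This is the cited theorem for Fourier rows and a small constant accuracy. It implies (4), since for any other unit vector the first term of (4) already exceeds one.

**Lemma 5.** Let $M_0$ and $D$ be complex symmetric, and let $P$ project onto the column space of $M_0$. Then

$$\|M_0+D\|_*\ge\|M_0\|_*+\|D\|_*-3\|PD\|_* .$$

*Proof.* We have $M_0=PM_0P^T$. Discarding off-diagonal blocks does not increase the nuclear norm, so

$$\|M_0+D\|_*\ge\|M_0+PDP^T\|_*+\|(I-P)D(I-P^T)\|_* .$$

The first term is at least $\|M_0\|_*-\|PD\|_*$. The second is at least $\|D\|_*-\|PD\|_*-\|DP^T\|_*$, and $DP^T=(PD)^T$. ∎

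**Lemma 6.** Every $M$ satisfies $\|\mathcal H\mathcal H^\dagger M\|_*\le C\log(2N_1)\log(2N_2)\|M\|_*$.

*Proof.* Let $\|\cdot\|_A$ be the $L^1$ norm of the Fourier transform of a sequence. It is submultiplicative under pointwise products. If $\mathcal HY$ is supported on $J\times J$, Fourier inversion gives $\|\mathcal HY\|_*\le|J|\|Y\|_A$.

It suffices to treat $M=uv^T$ with unit vectors $u,v$. Then $\mathcal H^\dagger M=(u*v)/w$ and $\|u*v\|_A\le1$. Hence

$$\|\mathcal H\mathcal H^\dagger M\|_*\le\sum_\ell\big\||J_\ell|\chi_\ell/w\big\|_A .$$

Each summand is a product of two one-dimensional norms. In one dimension, $h=|J_\ell|\chi_\ell/w$ is bounded by $4$ and supported on at most $2|J_\ell|$ points. The increments of $\chi_\ell$ are at most $\beta_\ell$, so by properties 3 and 5 the increments $\Delta h$ are $O(1/|J_\ell|)$. Split the Fourier integral at frequency $1/|J_\ell|$ and apply Cauchy–Schwarz to get

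$$\|h\|_A\le C|J_\ell|^{-1/2}\|h\|_2+C|J_\ell|^{1/2}\|\Delta h\|_2\le C .$$

Counting the windows finishes the proof. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $n\le3$, use one point mass for each $a\in[2n-1]$, with $\beta=1$ and $J=[n]$.

For $n\ge4$, let $T$ be the power of two with $n/8<T\le n/4$. Let $\rho_{y,z}(a)$ be the ramp that equals $0$ for $a+1\le y$, equals $1$ for $a+1\ge z$, and is linear between. Telescoping gives

$$1-\rho_{n-T,n+T}=(1-\rho_{2,4})+\sum_{t}(\rho_{2t,4t}-\rho_{4t,8t})+(\rho_{2T,4T}-\rho_{n-T,n+T}),$$

where $t$ runs over the powers of two with $1\le t<T$. Each term is a sum of windows.

- On $a\ge0$, the first is $1_{\{0\}}*1_{\{0\}}+1_{\{0\}}*1_{\{1\}}+\frac12\,1_{\{1\}}*1_{\{1\}}$. Take $J=[3]$.
- The term indexed by $t$ is $\frac1{2t}1_{[t,3t)}*1_{[t,3t)}+\frac1{4t}1_{[2t,4t)}*1_{[2t,4t)}$. Take $J=[8t]$.
- The last is $\frac1{2T}1_{[T,3T)}*1_{[T,n-2T)}$. Take $J=[n]$.

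Add the mirror images of these windows under $i\mapsto n-1-i$. They sum to $\rho_{n-T,n+T}$, which proves property 1.

Properties 2 and 5 and the bound $\beta|J|\le4$ can be read from the list. Before mirroring, the lengths $|J|$ sum to $9+16(T-1)+n\le5n$, and each point lies in at most four of the intervals $I$ and four of the intervals $I'$. Mirroring at most doubles these bounds. ∎

*Proof of Lemma 2.* The matrix $\mathcal H(\chi_\ell Y)$ is supported on $J_\ell\times J_\ell$, and $e_j(i+i')=e_j(i)e_j(i')$. So it equals $\sum_jx_{\ell,j}g_{\ell,j}g_{\ell,j}^T$. Summing over $\ell$ gives the identity in (7).

Since $\chi_\ell$ is a convolution,

$$x_{\ell,j}=\frac{\beta_\ell|J_\ell|}{N}\sum_{i\in I_\ell}\sum_{i'\in I'_\ell}(\mathcal HY)_{i,i'}\,\overline{e_j(i)e_j(i')} .$$

Choose unimodular $\epsilon_{\ell,j}$ with $\epsilon_{\ell,j}x_{\ell,j}=|x_{\ell,j}|$. Let $B_\ell$ have entries $N^{-1}\sum_j\epsilon_{\ell,j}\overline{e_j(i)e_j(i')}$ on $I_\ell\times I'_\ell$ and zeros elsewhere. This block is a submatrix of a unitary matrix, so $\|B_\ell\|\le1$. With $B=\sum_\ell\beta_\ell|J_\ell|B_\ell$,

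$$\sum_{\ell,j}|x_{\ell,j}|=\operatorname{tr}(B^T\mathcal HY)\le\|B\|\,\|\mathcal HY\|_* .$$

For unit vectors $u,v$, bounded overlap gives

$$|u^TBv|\le16\sum_\ell\|u_{I_\ell}\|_2\|v_{I'_\ell}\|_2\le16\cdot64 .$$

This proves (7). Finally, for $a\in\Omega$,

$$(F_\Omega\mathbf x_{\ell,j_2})_a=\frac{|J_\ell|}{N_2}\sum_b\chi_\ell(a,b)Y(a,b)e(-j_2b/N_2),$$

and Parseval's identity in $j_2$ gives (8). ∎

## Appendix C. Proof of Theorem 2

Both $s$ and $\bar r$ increase with the subspace. We may therefore let $U$ be an orthonormal basis of the span of all the steering vectors.

*Part 1.* Take $U=E(E^HE)^{-1/2}$. Then $\|U\|_{2,\infty}^2\le\mu_1r/(n_1n_2)$. Also $\|U_i\|^2\le\mu_1\|V\|^2/n_1$, where $V$ is the $n_2\times r$ matrix of unit Doppler steering vectors.

Each Doppler has at most $2\nu-2$ others within distance $1/n_2$. Greedy coloring thus splits the Dopplers into at most $2\nu$ classes, each $1/n_2$-separated. For $\delta$-separated points, the large sieve [20] states that

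$$\sum_k\Big|\sum_{b\in[n]}y_be(b\psi_k)\Big|^2\le(n+\delta^{-1})\|y\|_2^2 .$$

Hence $\|V\|^2\le4\nu$, and both bounds follow from $N_t\le2n_t$.

*Part 2.* We construct a short filter that reproduces every target. Put $b_t=\lceil n_t/(4q)\rceil$ and

$$D_b(\phi)=\frac1b\sum_{a\in[b]}e(a\phi),\qquad Q(\phi,\psi)=D_{b_1}(\phi)^2D_{b_2}(\psi)^2 .$$

We have $|D_b(\phi)|\le\min\{1,1/(2b|\phi|)\}$ and $\int|D_b|^2=1/b$.

By regularity, greedy coloring splits the targets into $q$ classes such that, within a class, $\max(b_1|\phi-\phi'|,\,b_2|\psi-\psi'|)\ge4$. In the scaled coordinates $(b_1\phi,b_2\psi)$, tile by half-open squares of side $4$, one of them centered at a given point $f$. Each square holds at most one target of a class, so

$$\sum_{k\text{ in the class}}|Q(f-f_k)|\le\Big(1+2\sum_{j\ge1}\frac1{16(2j-1)^2}\Big)^2<1.34 .$$

Since $Q(0)=1$, the interpolation matrix of each class is diagonally dominant. So class $\alpha$ has a polynomial $\Theta_\alpha=\sum_k\gamma_kQ(\cdot-f_k)$ that equals $1$ at its targets, with $|\gamma_k|\le2$ and $|\Theta_\alpha|\le3$. Set

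$$\Theta=1-\prod_\alpha(1-\Theta_\alpha)=\sum_\alpha\Theta_\alpha\prod_{\alpha'<\alpha}(1-\Theta_{\alpha'}).$$

Then $\Theta=1$ at every target. Its exponents in coordinate $t$ lie between $0$ and $2q(b_t-1)<n_t/2$. Moreover $|\Theta|\le4^q$ and $|\Theta|\le4^q\sum_k|Q(\cdot-f_k)|$. An arc of length $1/b_2$ holds at most $4q\nu$ Dopplers. Therefore

$$\sup_\psi\int|\Theta|^2d\phi\le\frac{16^q}{b_1}\sup_\psi\sum_k|D_{b_2}(\psi-\psi_k)|^2\le\frac{C^q\nu}{n_1},\qquad\iint|\Theta|^2\le\frac{C^qr}{n_1n_2}.\tag{11}$$

Let $u$ be a combination of the steering vectors. Extend it by zero outside $\Gamma$ and write $u(i)=\iint\hat u(f)e(\langle f,i\rangle)\,df$. If $i\in\Gamma$ has $i_1<n_1/2$ and $i_2<n_2/2$, the filter $\Theta$ applied at $i$ reads only entries in $\Gamma$. Since $\Theta(f_k)=1$,

$$u(i)=\iint\Theta(f)\hat u(f)e(\langle f,i\rangle)\,df .$$

Cauchy–Schwarz and (11) give $|u(i)|^2\le C^qr\|u\|_2^2/(n_1n_2)$. Parseval in $\psi$, followed by Cauchy–Schwarz in $\phi$, gives

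$$\sum_{0\le i_2<n_2/2}|u(i_1,i_2)|^2\le\frac{C^q\nu}{n_1}\|u\|_2^2 .$$

Reflecting a coordinate preserves regularity and congestion, so these bounds hold in the other three quadrants too. Taking the supremum over unit vectors $u$ proves the claim. ∎

## Appendix D. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For part 1, let $Y\ne0$ vanish on the observed rows. By (8), each $\mathbf x_{\ell,j_2}$ is in the null space of $F_\Omega$. By (9) and $0\le\pi_{\ell,j}\le1$, the sum $\sum_{j_1}\pi_{\ell,j}|x_{\ell,j}|$ is at most the sum of the $s$ largest moduli in $\mathbf x_{\ell,j_2}$. The first inequality in (10) and Cauchy–Schwarz now give

$$\|P\mathcal HY\|_*\le\Big(\sum|x_{\ell,j}|\Big)^{1/2}\Big(\sum\pi_{\ell,j}|x_{\ell,j}|\Big)^{1/2}\le2^{-12}\cdot1024\,\|\mathcal HY\|_*=\tfrac14\|\mathcal HY\|_* .$$

By Lemma 5, adding $Y$ strictly increases the objective.

For part 2, the distinct signals $X_{x_S}$ and $X_{-x_{S^c}}$ have the same observed rows. By (5), unique recovery of the first forces $\|x_S\|_1<\|x_{S^c}\|_1$. ∎

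*Proof of Theorem 4, part 1.* Let $n'=\lfloor n_1/16\rfloor\ge8\nu$. There are at least $(n'/(4\nu))^{\nu/2}$ subsets of $[n']$ of size $\nu$ whose pairwise intersections have size less than $\nu/2$ [15, Lemma 10.12]. Dilate them by $16$, and let $x^\alpha\in\mathbb C^{n_1}$ be their indicator vectors. Each $X_{x^\alpha}$ is $1$-regular with congestion $\nu$, and $\|x^\alpha-x^{\alpha'}\|_1>\nu$ for $\alpha\ne\alpha'$.

Let $\mathcal B$ be the unit $\ell_1$ ball and $\epsilon=\nu/(2K+2)$. By (5), the data of any $X_x$ with $x\in x^\alpha+\epsilon\mathcal B$ are decoded to within $n_1n_2\nu/2$ of $X_{x^\alpha}$ in the lifted nuclear norm. So the sets $F'_\Omega(x^\alpha+\epsilon\mathcal B)$ are disjoint. They lie in $(\nu+\epsilon)F'_\Omega\mathcal B$, which has real dimension at most $2m$. Comparing volumes gives $(n'/(4\nu))^{\nu/2}\le(2K+3)^{2m}$, and the bound follows.

*Part 2.* Assume $m<n_1$. Choose $x$ with $F'_\Omega x=0$, $\|x\|_1=1$, and at most $m+1$ nonzero entries. Let $X(a,0)=\sum_jx_je(aj/n_1)$ and $X(a,b)=0$ for $b\ge1$. This signal has zero data, and $\|\mathcal HX\|_*\ge\|x\|_2\ge N^{-1/2}$. A stable decoder maps zero data to zero.

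Put $\delta=1/((\nu-1)n_2)$ and $\epsilon=1/(2KN^2)$. Since $\nu\ge9$,

$$\sin(2\pi\delta b)\in[\sin2\pi\delta,\ N_2\sin2\pi\delta]\qquad\text{for }1\le b<N_2 .$$

A rescaled Chebyshev polynomial $p$ of degree $D\le C\sqrt{N_2}\log(2/\epsilon)$ has $p(0)=1$ and $|p|\le\epsilon$ on this interval. The sequence $h(b)=p(\sin2\pi\delta b)$ has its frequencies in $\delta\{-D,\dots,D\}$.

Suppose that $(m+1)(2D+1)\le(\nu-1)n_2$. Then we can choose shifts $\psi_j\in\delta\mathbb Z$, for $j\in\operatorname{supp}x$, that make these frequency sets disjoint modulo one. The scene

$$X_0(a,b)=\sum_jx_j\,e(aj/n_1)\,e(b\psi_j)\,h(b)$$

has congestion at most $\nu$, and differs from $X$ by at most $\epsilon$ in each entry. Stability gives $N^{-1/2}\le KN^{3/2}\epsilon=\frac12N^{-1/2}$, a contradiction. Hence $(m+1)(2D+1)>(\nu-1)n_2$, which is the stated bound. ∎

## Appendix E. Proof of Theorem 5

Write $M_\star=\mathcal HX$, $\bar r=\bar r(X)$ and $r_0=\operatorname{rank}M_\star\le\bar r$. Let $\mathcal A$ be a linear map with

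$$\|\mathcal AM\|_2^2=\|\mathcal H^\dagger M\|_\Omega^2+\|(\mathcal I-\mathcal H\mathcal H^\dagger)M\|_F^2 .$$

For a factor $Z$ put $M=ZZ^T$, $D=M-M_\star$, $y=\|\mathcal AD\|_2$ and $G=\mathcal A^*\mathcal AD$. Then $G$ is symmetric and $f_\lambda(Z)=y^2/2+\lambda\|Z\|_F^2$.

**Step 1: growth of the nuclear norm.** Split $D$ into its Hankel part $\mathcal H\mathcal H^\dagger D$ and the remainder $D_\perp$. Apply Lemmas 3 and 6 to the first, and use $\|PD_\perp\|_*\le\sqrt{r_0}\|D_\perp\|_F$ for the second. The assumption on $k$ gives $\|PD\|_*\le\frac16\|D\|_*+81\sqrt{\bar r}\,y$. With $\tau=243\sqrt{\bar r}$, Lemma 5 yields

$$\|M\|_*-\|M_\star\|_*\ge\tfrac12\|D\|_*-\tau y .\tag{12}$$

**Step 2: rank-one directions.** Let $u_i,v_i\in\mathbb C^{n_2}$ be the blocks of $u,v\in\mathbb C^\Gamma$. Cauchy–Schwarz gives $\sum_b|(u_i*v_{i'})(b)|^2/w_2(b)\le\|u_i\|_2^2\|v_{i'}\|_2^2$. By the triangle inequality,

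$$\sum_bw(a,b)|\mathcal H^\dagger(uv^T)(a,b)|^2\le\frac1{w_1(a)}\Big(\sum_{i+i'=a}\|u_i\|_2\|v_{i'}\|_2\Big)^2\le\frac{\|u\|_2^2\|v\|_2^2}{w_1(a)} .$$

Thus $\|\mathcal A(uv^T)\|_2^2\le L_\Omega\|u\|_2^2\|v\|_2^2$.

**Step 3: critical points.** A critical point satisfies $G\bar Z=-\lambda Z$. So the Hermitian matrix $Z^HZ=-Z^HG\bar Z/\lambda$ is also symmetric, and hence real. In this way the ridge term removes the complex orthogonal ambiguity noted in [1].

Multiplying $Z$ on the right by a real orthogonal matrix preserves $f_\lambda$, so we may assume its columns are orthogonal. Their squared norms are then the singular values of $M$, and $\|Z\|_F^2=\|M\|_*$. Let $V$ hold the normalized nonzero columns. Then

$$G=-\lambda VV^T+G_\perp,\qquad V^HG_\perp=0,\qquad G_\perp\bar V=0 .$$

We claim that every critical point with $\|G\|\le5\lambda/4$ satisfies

$$y\le\lambda\tau,\qquad\|D\|_*\le\lambda\tau^2 .\tag{13}$$

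Indeed, $G_1=-\lambda VV^T+\frac45G_\perp$ has $\|G_1\|\le\lambda$, $\|G-G_1\|\le\lambda/4$ and $\langle G_1,M\rangle=-\lambda\|M\|_*$. With (12),

$$y^2=\operatorname{Re}\langle G,D\rangle\le\lambda(\|M_\star\|_*-\|M\|_*)+\tfrac\lambda4\|D\|_*\le\lambda\tau y-\tfrac\lambda4\|D\|_* .$$

This implies (13).

At a second-order critical point, every direction $W$ also satisfies

$$\operatorname{Re}\langle G,WW^T\rangle+\tfrac12\|\mathcal A(WZ^T+ZW^T)\|_2^2+\lambda\|W\|_F^2\ge0 .$$

The Takagi factorization of $G$ provides a unit vector $u$ with $\langle G,uu^T\rangle=-\|G\|$. Let $W$ have $u$ in the position of the shortest column of $Z$, and zeros elsewhere. Step 2 and Weyl's inequality give

$$\|G\|\le\lambda+2L_\Omega\,\sigma_R(M)\le\lambda+\frac{2L_\Omega\|D\|_*}{R-r_0}.\tag{14}$$

**Step 4: induction.** The point $Z^0=0$ is critical and has $\|G\|\le\lambda_0$, so (13) holds at $t=0$. Suppose it holds at stage $t-1$, and put $\lambda=\lambda_t=\lambda_{t-1}/2$. Then

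$$f_\lambda(Z^t)\le f_\lambda(Z^{t-1})\le\lambda\|M_\star\|_*+4\lambda^2\tau^2 .$$

At $Z^t$, inequality (12) gives

$$f_\lambda(Z^t)\ge\lambda\|M_\star\|_*+\tfrac\lambda2\|D\|_*+\tfrac12y^2-\lambda\tau y\ge\lambda\|M_\star\|_*+\tfrac\lambda2\|D\|_*-\tfrac12\lambda^2\tau^2 .$$

Hence $\|D\|_*\le9\lambda\tau^2$. The assumption on $R$ ensures $R-r_0\ge72L_\Omega\tau^2$, so (14) gives $\|G\|\le5\lambda/4$. Thus (13) holds at stage $t$, which proves the theorem. ∎

## References

[1] J. Li, W. Cui, and X. Zhang, "Projected gradient descent for spectral compressed sensing via symmetric Hankel factorization," arXiv:2403.09031, 2024.

[2] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] J.-F. Cai, T. Wang, and K. Wei, "Spectral compressed sensing via projected gradient descent," *SIAM J. Optim.*, vol. 28, 2018.

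[4] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032, 2026.

[5] Y. Li and Y. Chi, "Off-the-grid line spectrum denoising and estimation with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[6] Z. Yang and L. Xie, "Exact joint sparse frequency recovery via optimization methods," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[7] S. Zhang, Y. Hao, M. Wang, and J. H. Chow, "Multichannel Hankel matrix completion through nonconvex optimization," *IEEE J. Sel. Top. Signal Process.*, vol. 12, 2018.

[8] C. Boyer, J. Bigot, and P. Weiss, "Compressed sensing with structured sparsity and structured acquisition," *Appl. Comput. Harmon. Anal.*, vol. 46, 2019.

[9] J. Chen, W. Gao, and K. Wei, "Exact matrix completion based on low rank Hankel structure in the Fourier domain," arXiv:1910.02576, 2019.

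[10] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003, ch. 6.

[11] R. R. Coifman and R. Rochberg, "Representation theorems for holomorphic and harmonic functions in $L^p$," *Astérisque*, vol. 77, 1980.

[12] R. Rochberg, "Toeplitz and Hankel operators on the Paley–Wiener space," *Integral Equations Operator Theory*, vol. 10, 1987.

[13] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, vol. 53, 2021.

[14] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[16] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. SODA*, 2010.

[17] V. I. Morgenshtern and E. J. Candès, "Super-resolution of positive sources: The discrete setup," *SIAM J. Imaging Sci.*, vol. 9, 2016.

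[18] W. Ha, H. Liu, and R. F. Barber, "An equivalence between critical points for rank constraints versus low-rank factorizations," *SIAM J. Optim.*, vol. 30, 2020.

[19] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM J. Optim.*, vol. 23, 2013.

[20] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, 1973.
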